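\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp Fault-probability Laws for Non-fragile Finite-time Stabilization of Discrete Mean-field Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how non-fragile finite-time stabilization of linear discrete mean-field stochastic systems depends on the probability $p$ with which the controller gains are perturbed. The perturbations are deterministic, time-varying and norm-bounded, and they are switched on by independent Bernoulli variables. Unlike in classical systems, a rarer fault can be more harmful. For $p<q<1$, the worst-case mean square amplification at $p$ is at most $\max\{1,p(1-p)/(q(1-q))\}$ times that at $q$. When the dimension and the horizon are unrestricted, this law is complete: a continuous function with values at least one is a uniform limit of optimal amplifications if and only if it obeys the law. We also characterize the corresponding limits for a fixed controller, and the sets of probabilities that a controller can tolerate. Finally, a controller that works for $p=4/5$ with the uncertainty enlarged by the factor $5/4$ works for all fault probabilities, and no smaller factor gives such a test for all systems.
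\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{member} of a large population usually reacts both to its own state and to the average state of the others. Linear discrete mean-field stochastic (LDMFS) systems model this by placing the expectation of the state in the system equation. The standard way to analyze them is to separate the mean from the deviation, as in the linear-quadratic theory of \cite{Elliott} and its continuous-time counterpart \cite{Yong}. The two parts evolve under different matrices, so a disturbance that is harmless in the mean may be harmful in the deviation.

Finite-time stability requires the state to remain below a given level over a given horizon. It was studied for deterministic discrete systems in \cite{Amato}, and for systems with multiplicative noise in \cite{ZDZ}. Such a requirement may be violated by small errors in the controller gains, an effect known as fragility \cite{Keel}. Li et al.\ \cite{Li} considered gain variations that occur randomly. Zhang, Deng and Shi \cite{ZDS}, whose work is the closest to ours, formulated finite-time stabilization of LDMFS systems under a norm-bounded gain error that occurs at each step with a known probability. We call such an occurrence a fault.

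The criteria in \cite{ZDS} concern one value of the fault probability, although this value is seldom known. It is natural to ask what a guarantee at one probability says about the others. In packet-loss problems the answer is often a single critical probability \cite{Sinopoli,Schenato}, while non-monotone dependence on a delay probability was observed in an example in \cite{Delay}. For the norm-bounded faults considered here, a short argument gives monotonicity when there are no mean-field terms (Remark~\ref{rem:classical}), so it is then enough to design for a permanent fault. This fails for LDMFS systems. A permanent fault acts on all members alike, whereas an intermittent fault separates them and transfers energy from the mean to the deviation. To our knowledge, the resulting dependence on the probability has not been studied.

Working with the model of \cite{ZDS}, in which the faults are independent and the uncertain matrices and the initial state are deterministic, we obtain the following results.
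\begin{itemize}
\item A comparison theorem with the best constant is proved. The constant depends on neither the system nor the horizon. As a consequence, one design, at probability $4/5$ with the uncertainty enlarged by $5/4$, covers all fault probabilities, including time-varying ones. The factor $5/4$ is optimal.

\item The sets of probabilities that a controller can tolerate are exactly the finite unions $\mathcal S$ of closed intervals in $[0,1]$ such that $q\in\mathcal S$ implies $[0,\min\{q,1-q\}]\subset\mathcal S$. Each of them is also the set on which some system is stabilizable. Thus there can be arbitrarily many critical probabilities.

\item Up to uniform approximation, and with no bound on dimension or horizon, we find all continuous functions of the probability that occur as the optimal worst-case amplification, and all that occur for a fixed controller. The second class is strictly smaller. The systems and gains constructed are time-invariant.
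\end{itemize}

Section II formulates the problem. Section III proves the comparison laws, and Section IV shows that they are complete. An example is worked out in Section V, and Section VI concludes. The two longer constructions are placed in the Appendix.

Our notation is as follows. $C'$ is the transpose of $C$, and $C>0$ ($C\ge0$) means that $C$ is symmetric and positive definite (semidefinite). We write $x(i)$ for the $i$th coordinate of $x$, $e_i$ for the $i$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\mathcal N_T=\{0,\dots,T\}$. Probability, expectation and variance are denoted by $\mathcal P$, $\E$ and $\Var$. A single point counts as an interval. Throughout,
\[
v(p)=p(1-p).
\]

\section{Preliminaries}

Consider the LDMFS system
\begin{equation}\label{sys}
\begin{cases}
x_{k+1}=A_1x_k+A_2\E x_k+Bu_k+(C_1x_k+C_2\E x_k+Du_k)w_k,\\
x_0=\xi\in\mathcal R^n,\quad k\in\mathcal N_{T-1},
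\end{cases}
\end{equation}
with the non-fragile feedback
\begin{equation}\label{ctrl}
u_k=K_1x_k+K_2\E x_k+\alpha_kMF_k(N_1x_k+N_2\E x_k).
\end{equation}
Here $\xi$ is deterministic, $K=(K_1,K_2)$ is the gain, and $M,N_1,N_2$ are known. The uncertainty $F=\{F_k\}$ is any deterministic sequence with $F_k'F_k\le I$. The scalar random variables $w_k$ and $\alpha_k$ are all mutually independent, with $\E w_k=0$, $\E w_k^2=1$ and $\E\alpha_k^2<\infty$. The case of main interest, and the one in \cite{ZDS}, is
\begin{equation}\label{bern}
\mathcal P(\alpha_k=1)=p,\qquad \mathcal P(\alpha_k=0)=1-p.
\end{equation}
The word \emph{system} will refer to the matrices in (\ref{sys}), together with $M,N_1,N_2$, the horizon $T$ and weights $R_k>0$, $k\in\mathcal N_T$.

\begin{definition}
The \emph{amplification} of the gain $K$ under the sequence $\alpha=\{\alpha_k\}$ is
\[
\Gamma_K[\alpha]=\max_{k\in\mathcal N_T}\ \max_F\ \max_{\xi'R_0\xi\le1}\E(x_k'R_kx_k).
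\]
Under (\ref{bern}) it is written $\Gamma_K(p)$. The \emph{optimal amplification} is $\Gamma^*(p)=\inf_K\Gamma_K(p)$.
\end{definition}

The term $k=0$ shows that all amplifications are at least $1$. Given $0<\epsilon_1\le\epsilon_2$, the gain $K$ is finite-time stabilizing \cite{ZDS} if $\xi'R_0\xi\le\epsilon_1$ implies $\E(x_k'R_kx_k)\le\epsilon_2$ for all $k\in\mathcal N_T$ and all $F$. By homogeneity, this means $\Gamma_K(p)\le\gamma:=\epsilon_2/\epsilon_1$.

\begin{definition}
For a level $\gamma\ge1$, the \emph{tolerated set} of $K$ and the \emph{stabilizable set} of the system are
\[
\mathcal S_K=\{p\in[0,1]:\Gamma_K(p)\le\gamma\},\qquad \mathcal S^*=\bigcup_K\mathcal S_K .
\]
\end{definition}

\begin{remark}\label{rem:classical}
If $A_2$, $C_2$, $N_2$ and $K_2$ vanish, then $\Gamma_K(p)\le\Gamma_K(q)$ for $p<q$. Indeed, write $\alpha_k=\tilde\alpha_k\chi_k$ with independent Bernoulli factors of parameters $q$ and $p/q$. Conditionally on $\{\chi_k\}$, the system has fault probability $q$ and the admissible uncertainty $\{\chi_kF_k\}$. This argument does not extend to (\ref{sys}), because $\E x_k$ is not the conditional mean.
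\end{remark}

We shall need one consequence of the Tarski--Seidenberg theorem.

\begin{lemma}\label{lem:tarski}\cite{BCR}
A subset of the real line defined from finitely many real polynomial inequalities by Boolean operations and quantifiers over real variables is a finite union of intervals.
\end{lemma}

\section{Comparison of Fault Probabilities}

This section first isolates the term through which a fault moves energy from the mean to the deviation, and then derives the comparison laws. Put
\begin{align*}
A&=A_1+BK_1, & \bar A&=A_1+A_2+B(K_1+K_2), & \Delta_k&=MF_kN_1,\\
C&=C_1+DK_1, & \bar C&=C_1+C_2+D(K_1+K_2), & \bar\Delta_k&=MF_k(N_1+N_2),
\end{align*}
and, for real numbers $\mu$ and $s$,
\begin{align*}
\mathcal H_{\mu,s}(G,H;X)&=GXG'+\mu(GXH'+HXG')+sHXH'\\
&=(G+\mu H)X(G+\mu H)'+(s-\mu^2)HXH'.
\end{align*}

\begin{lemma}\label{lem:moments}
Let $\mu_k=\E\alpha_k$, $s_k=\E\alpha_k^2$ and $\tau_k=\Var\alpha_k$. Set $\hat x_k=x_k-\E x_k$, $Y_k=(\E x_k)(\E x_k)'$ and $X_k=\E(\hat x_k\hat x_k')$. Then $Y_0=\xi\xi'$, $X_0=0$ and
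\begin{equation}\label{rec}
\begin{aligned}
Y_{k+1}={}&\mathcal H_{\mu_k,\mu_k^2}(\bar A,B\bar\Delta_k;Y_k),\\
X_{k+1}={}&\mathcal H_{\mu_k,s_k}(A,B\Delta_k;X_k)+\mathcal H_{\mu_k,s_k}(C,D\Delta_k;X_k)\\
&+\mathcal H_{\mu_k,s_k}(\bar C,D\bar\Delta_k;Y_k)+\tau_kB\bar\Delta_kY_k\bar\Delta_k'B'.
\end{aligned}
\end{equation}
\end{lemma}

\textbf{Proof.} Since $x_k$, $\alpha_k$ and $w_k$ are independent, $\E x_{k+1}=(\bar A+\mu_kB\bar\Delta_k)\E x_k$ and
\begin{align*}
\hat x_{k+1}={}&(A+\alpha_kB\Delta_k)\hat x_k+(C+\alpha_kD\Delta_k)\hat x_kw_k\\
&+(\bar C+\alpha_kD\bar\Delta_k)(\E x_k)w_k+(\alpha_k-\mu_k)B\bar\Delta_k\E x_k .
\end{align*}
The product of any two different terms contains exactly one factor $w_k$ or exactly one factor $\hat x_k$, and so has mean zero. Taking second moments gives (\ref{rec}). $\square$

In particular, under (\ref{bern}), $\E(x_k'R_kx_k)$ is a polynomial in $(p,K,F,\xi)$. Hence $\Gamma_K(p)$ is continuous in $p$.

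We now drop the relation $\tau_k=s_k-\mu_k^2$. Call a sequence $\theta=\{(\mu_k,s_k,\tau_k)\}$ \emph{admissible} if $s_k\ge\mu_k^2$ and $\tau_k\ge0$ for all $k$. For such $\theta$, each step of (\ref{rec}) is a linear map that preserves pairs of positive semidefinite matrices. Define
\[
\Psi_l(\theta,F,\xi)=\operatorname{tr}\big(R_l(X_l+Y_l)\big).
\]
This equals $\E(x_l'R_lx_l)$ when $\theta$ consists of the moments of $\alpha$.

\begin{lemma}\label{lem:key}
Let $\theta$ be admissible, and fix $l$, $F$ and $\xi$.
\begin{itemize}
\item[(i)] $\Psi_l(\theta,F,\xi)=a+\sum_{k<l}b_k\tau_k$, where $a,b_k\ge0$ do not depend on $\tau_0,\dots,\tau_{l-1}$.
\item[(ii)] Let $\tilde\theta$ be admissible, with $|\mu_k|\le|\tilde\mu_k|$, $s_k\le\tilde s_k$ and $\tau_k\le\tilde\tau_k$ for all $k$. Then there are signs $\sigma_k=\pm1$ such that
$\Psi_l(\theta,F,\xi)\le\Psi_l(\tilde\theta,\{\sigma_kF_k\},\xi)$.
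\end{itemize}
\end{lemma}

\textbf{Proof.} (i) The matrices $Y_k$ do not depend on the $\tau$'s. In the equation for $X_{k+1}$, the number $\tau_k$ only multiplies a positive semidefinite forcing term. That term is then propagated by positivity-preserving linear maps that do not involve the $\tau$'s.

(ii) Fix $k<l$ and the data of all steps other than $k$. Then $Y_k,X_k\ge0$ are fixed, and $\Psi_l$ is a fixed linear functional of $(Y_{k+1},X_{k+1})$, nonnegative on positive semidefinite pairs. Use the data $(\mu,s,\tau)$ and $\sigma F_k$ at step $k$. In (\ref{rec}), the terms linear in $F_k$ carry the factor $\sigma\mu$. The quadratic terms are positive semidefinite matrices multiplied by $\mu^2$, $s$ or $\tau$. Hence
\[
\Psi_l=c_0+\sigma\mu c_1+\mu^2c_2+sc_3+\tau c_4,\qquad c_2,c_3,c_4\ge0,
\]
where the $c_i$ do not depend on $(\mu,s,\tau,\sigma)$. Choose $\sigma_k$ with $\sigma_k\tilde\mu_kc_1\ge0$. Replacing $(\mu_k,s_k,\tau_k,F_k)$ by $(\tilde\mu_k,\tilde s_k,\tilde\tau_k,\sigma_kF_k)$ preserves admissibility and does not decrease $\Psi_l$. Do this for $k=0,\dots,l-1$ in turn. $\square$

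\begin{theorem}\label{th:compare}
Let $c\ge1$, and let $\alpha$ and $\tilde\alpha$ be two sequences satisfying the assumptions of Section II. If
\begin{equation}\label{cond}
|\E\alpha_k|\le|\E\tilde\alpha_k|,\qquad \E\alpha_k^2\le\E\tilde\alpha_k^2,\qquad \Var\alpha_k\le c\Var\tilde\alpha_k
\end{equation}
for all $k$, then for every system and every gain,
\begin{equation}\label{comp}
\Gamma_K[\alpha]\le c\,\Gamma_K[\tilde\alpha].
\end{equation}
Conversely, suppose that each sequence is identically distributed and that (\ref{comp}) holds with $K=0$ for all scalar systems, of all horizons. Then (\ref{cond}) holds.
\end{theorem}

\textbf{Proof.} Let $\theta$ and $\tilde\theta$ be the moment sequences of $\alpha$ and $\tilde\alpha$, and let $\theta^c$ be obtained from $\theta$ by dividing each $\tau_k$ by $c$. The two parts of Lemma~\ref{lem:key} give
\[
\Psi_l(\theta,F,\xi)\le c\,\Psi_l(\theta^c,F,\xi)\le c\,\Psi_l(\tilde\theta,\{\sigma_kF_k\},\xi),
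\]
which proves (\ref{comp}).

For the converse, take $R_k=1$ for $k<T$, divide (\ref{comp}) by $R_T$ and let $R_T\to\infty$. The inequality then holds for $\max_F\E x_T^2$ with $\xi=1$. For three scalar closed loops, this quantity is as follows:
\begin{align*}
x_{k+1}&=\alpha_kF_kx_k: && s^T,\\
x_{k+1}&=\alpha_kF_k\E x_k: && s\mu^{2(T-1)},\\
x_{k+1}&=a(x_k-\E x_k)+\alpha_kF_k\E x_k,\quad T=2: && a^2\tau+s\mu^2 .
\end{align*}
Letting $T\to\infty$ in the first two gives $s\le\tilde s$ and $|\mu|\le|\tilde\mu|$ (note that $s>0$ if $\mu\ne0$). Letting $a\to\infty$ in the third gives $\tau\le c\tilde\tau$. $\square$

For Bernoulli faults, we express the outcome through two properties of a function $f:[0,1]\to[1,\infty)$.
\begin{itemize}
\item[\textbf{(P1)}] For all $0\le p<q<1$,
\[
f(p)\le\max\Big\{1,\frac{v(p)}{v(q)}\Big\}f(q).
\]
\item[\textbf{(P2)}] For every $p\in[0,1]$ there are $a,b\ge0$ such that
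\[
f(p)=a+bv(p),\qquad f(q)\ge a+bv(q)\quad\text{for all }q\in[p,1].
\]
\end{itemize}

\begin{theorem}\label{th:laws}
For every system and every gain, $\Gamma_K$ satisfies (P1) and (P2), and $\Gamma^*$ satisfies (P1).
\end{theorem}

\textbf{Proof.} Choose $l,F,\xi$ attaining $\Gamma_K(p)$. By Lemma~\ref{lem:key}(i), the value of $\Psi_l$ at the constant sequence $(p,p,\tau)$ is $a+b\tau$ with $a,b\ge0$. Thus $\Gamma_K(p)=a+bv(p)$. For $q\ge p$, apply Lemma~\ref{lem:key}(ii) to $(p,p,v(q))$ and $(q,q,v(q))$. This gives $a+bv(q)\le\Gamma_K(q)$, which is (P2). Property (P2) implies (P1) because $a,b\ge0$, and (P1) is preserved by taking the infimum over $K$. $\square$

\begin{remark}
By (P1), $\Gamma_K$ and $\Gamma^*$ are nondecreasing on $[0,1/2]$. For $1/2\le q<1$, a guarantee at $q$ extends to all $p\le q$ with the loss of a factor $1/(4v(q))$. This loss does not accumulate over time, since energy never returns from the deviation to the mean. By the converse part of Theorem~\ref{th:compare}, no finite factor works for $q=1$ and $0<p<1$.
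\end{remark}

A design for the permanent fault is therefore unsafe, however much the uncertainty is enlarged. The next theorem gives the best substitute of this kind. Let $\Gamma_K(q;\lambda)$ denote $\Gamma_K(q)$ for the system with $M$ replaced by $\lambda M$.

\begin{theorem}\label{th:rule}
For $q\in[0,1]$ and $\lambda>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma_K[\alpha]\le\Gamma_K(q;\lambda)$ for every system, every gain and every independent Bernoulli sequence $\alpha$, with arbitrary probabilities $p_k\in[0,1]$.
\item[(b)] $\lambda q\ge1$ and $\lambda^2v(q)\ge1/4$.
\end{itemize}
The least possible $\lambda$ is $5/4$, and it is attained only with $q=4/5$.
\end{theorem}

\textbf{Proof.} We have $\Gamma_K(q;\lambda)=\Gamma_K[\tilde\alpha]$, where $\tilde\alpha_k$ is $\lambda$ times a Bernoulli variable of parameter $q$. Its moments are $\tilde\mu=\lambda q$, $\tilde s=\lambda^2q$ and $\tilde\tau=\lambda^2v(q)$. Under (b), $p_k\le1\le\tilde\mu\le\tilde s$ and $v(p_k)\le1/4\le\tilde\tau$, so Theorem~\ref{th:compare} gives (a). Its converse part, applied with $p_k\equiv1$ and with $p_k\equiv1/2$, shows that (a) implies (b). Finally, (b) yields
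\[
\lambda=\frac{\tilde s}{\tilde\mu}=\tilde\mu+\frac{\tilde\tau}{\tilde\mu}\ge\tilde\mu+\frac1{4\tilde\mu}\ge\frac54 .
\]
Equality holds exactly when $\tilde\mu=1$ and $\tilde\tau=1/4$, that is, when $(q,\lambda)=(4/5,5/4)$. $\square$

\begin{remark}
Theorem~\ref{th:rule} turns any valid design method for a known probability into one for unknown probabilities. We have not used the forward Lyapunov criterion \cite[Theorem 4.1]{ZDS}, which can underestimate the amplification. For $x_{k+1}=(1+w_k)\E x_k$ and $R_k=1$, it produces $\bar P_k=I_2$ for all $k$, although $\E x_k^2=2\xi^2$ for $k\ge1$.
\end{remark}

\begin{remark}
Independence of the faults cannot be dropped. Let $x_{k+1}=(0,\,u_k,\,\E x_k(2))'$ and $u_k=\alpha_kF_k(x_k(1)+\hat x_k(2))$. Then $x_3(3)=F_0F_1\xi(1)\operatorname{Cov}(\alpha_0,\alpha_1)$. A large weight on this coordinate is invisible to every test with independent faults.
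\end{remark}

\section{Construction of Systems with Prescribed Behavior}

This section shows that the laws of Section III are complete. We begin with the tolerated sets, for which the realization is exact.

\begin{theorem}\label{th:sets}
Fix $\gamma\ge1$. For a closed set $\mathcal S\subset[0,1]$, the following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal S=\mathcal S_K$ for some system and some gain.
\item[(b)] $\mathcal S=\mathcal S^*$ for some system.
\item[(c)] $\mathcal S$ is a finite union of intervals, and $[0,\min\{q,1-q\}]\subset\mathcal S$ for every $q\in\mathcal S$.
\end{itemize}
The system may be chosen with one input, scalar $F_k$ and $C_1=C_2=0$, $D=0$.
\end{theorem}

\textbf{Proof.} By Lemmas~\ref{lem:tarski} and \ref{lem:moments}, $\mathcal S_K$ and $\mathcal S^*$ are finite unions of intervals. If $p\le\min\{q,1-q\}$, then $p\le q$ and $v(p)\le v(q)$, so $\Gamma_K(p)\le\Gamma_K(q)$ by Theorem~\ref{th:compare}. Hence each of (a) and (b) implies (c).

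Assume (c). If $\mathcal S$ is empty, take the scalar system $x_{k+1}=x_k$ with $R_1>\gamma R_0$. Otherwise $0\in\mathcal S$. Write the components of $[0,1]\setminus\mathcal S$ as $(a_j,b_j)\cap[0,1]$, $j=1,\dots,J$, numbered from right to left, with $b_1=2$ if $1\notin\mathcal S$. If $b_j\le1$, then $b_j\in\mathcal S$, and (c) forces $1-b_j\le a_j$. So $a_j+b_j\ge1$ in all cases, and
\[
\omega_0=1,\qquad \omega_j=\sqrt{1-1/(a_j+b_j)}
\]
satisfy $\omega_0>\omega_1>\dots>\omega_J\ge0$.

Let $T=J+1$. The state has coordinates $y(0),\dots,y(T),z(1),\dots,z(T)$, which evolve by
\begin{align*}
y_{k+1}(0)&=0, & y_{k+1}(i+1)&=y_k(i),\\
z_{k+1}(1)&=u_k, & z_{k+1}(i+1)&=z_k(i)-(1-\omega_i/\omega_{i-1})\E z_k(i).
\end{align*}
The fault term in (\ref{ctrl}) is $\alpha_kF_ky_k(0)$. Take $R_0=I$ and $R_1=I/2$. For $1\le j\le J$, let $R_{j+1}$ be diagonal, with the entry $\gamma-a_jb_j/2>0$ at $y(j+1)$, the entry $(a_j+b_j)/2$ at $z(j+1)$, and $1$ elsewhere.

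Write $\xi_0=y_0(0)$. For every gain, $y_{j+1}(j+1)=\xi_0$ and
\[
z_{j+1}(j+1)=(\alpha_0-p)F_0\xi_0+\omega_j\big(pF_0\xi_0+(K_1+K_2)\xi\big).
\]
For a suitable $F_0=\pm1$, these two coordinates contribute at least $g_j(p)\xi_0^2$ to $\E(x_{j+1}'R_{j+1}x_{j+1})$, where
\[
g_j(p)=\gamma-\frac{a_jb_j}2+\frac{a_j+b_j}2\big(v(p)+\omega_j^2p^2\big)=\gamma+\frac12(p-a_j)(b_j-p).
\]
Thus $\Gamma_K\ge\max\{1,g_1,\dots,g_J\}$ for every $K$.

For $K=0$, these two coordinates contribute at most $g_j(p)\xi_0^2$, and $u_k=0$ for $k\ge1$. The remaining nonzero coordinates are distinct initial coordinates other than $\xi_0$, multiplied by factors in $[0,1]$. They contribute at most $\|\xi\|^2-\xi_0^2$. In the same way, $\E(x_1'R_1x_1)\le\|\xi\|^2$. Therefore $\Gamma_0=\Gamma^*=\max\{1,g_1,\dots,g_J\}$. Since $g_j(p)>\gamma$ exactly for $p\in(a_j,b_j)$, we get $\mathcal S_0=\mathcal S^*=\mathcal S$. $\square$

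\begin{remark}
Every $\mathcal S_K$ is closed, so Theorem~\ref{th:sets} lists all tolerated sets. Condition (c) holds for every $\mathcal S^*$, but we assert the converse only for closed sets.
\end{remark}

We next prescribe the whole amplification. The following lemma allows us to work with one initial state and with semidefinite weights.

\begin{lemma}\label{lem:reg}
Fix $T$ and the matrices in (\ref{sys}) and (\ref{ctrl}) other than the gain, and let $Q_1,\dots,Q_T\ge0$. Put
\[
V_K(p)=\max\Big\{1,\ \max_{1\le k\le T}\max_F\E(x_k'Q_kx_k)\Big\},\qquad x_0=e_1 .
\]
Take $R_0=\operatorname{diag}(1,\varepsilon^{-2},\dots,\varepsilon^{-2})$ and $R_k=Q_k+\varepsilon I$ for $k\ge1$. Then $\Gamma_K\ge V_K$ for all $K$ and all $\varepsilon>0$. For each fixed $K$, $\Gamma_K\to V_K$ uniformly on $[0,1]$ as $\varepsilon\to0$.
\end{lemma}

\textbf{Proof.} The ellipsoid $\xi'R_0\xi\le1$ contains $e_1$, which gives the inequality. It also lies within distance $\varepsilon$ of the segment $[-e_1,e_1]$. The matrix $\E(x_kx_k')$ is homogeneous quadratic in $\xi$, with coefficients bounded uniformly in $(p,F)$ for fixed $K$. The convergence follows. $\square$

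The next two lemmas supply the building blocks. The first produces parabolas that are switched on at chosen probabilities. The second makes the controller choose one of finitely many prescribed amplifications.

\begin{lemma}\label{lem:walk}
Let $r\ge1$ be an integer. For $j=1,\dots,J$, let $g_j=a_j+b_jv$ with $a_j,b_j\ge0$, and let $h_j\in\mathcal N_r$. Let $\phi_j(p)$ be the probability that a binomial variable with parameters $r$ and $(1+p)/2$ is at least $h_j$. For every $\eta>0$ there is a system with one input and scalar $F_k$ such that, on $[0,1]$,
\[
\max\{1,\max_jg_j\phi_j^2\}-\eta\ \le\ \Gamma_0\ \le\ \max\{1,\max_jg_j\phi_j\}+\eta .
\]
\end{lemma}

\textbf{Proof.} See the Appendix.

\begin{lemma}\label{lem:select}
Let $r\ge1$ be an integer. For $j=1,\dots,J$, let $a_j\ge1$, $b_j,c_j\ge0$ and
\[
g_j(p)=\max\{a_j,\ b_jv(p),\ c_jp^r\},\qquad g=\min_jg_j .
\]
For every $\eta>0$ there is a system with four inputs and scalar $F_k$ such that $|\Gamma^*-g|\le\eta$ on $[0,1]$.
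\end{lemma}

\textbf{Proof.} See the Appendix.

\begin{theorem}\label{th:fixed}
A continuous function $f:[0,1]\to[1,\infty)$ is a uniform limit of amplifications $\Gamma_K$, taken over all gains and all systems of any dimension and horizon, if and only if it satisfies (P2).
\end{theorem}

\textbf{Proof.} For necessity, by Theorem~\ref{th:laws} it suffices to show that (P2) passes to uniform limits. At a fixed $p\in(0,1)$, the equality in (P2) bounds $a$ and $b$ along the sequence. At $p\in\{0,1\}$ we may take $b=0$, and $a$ is again bounded. A convergent subsequence gives the required pair.

Assume (P2) and let $\eta>0$. For each $q\in[0,1]$, (P2) gives a function $g_q=a_q+b_qv$ with $g_q(q)=f(q)$ and $g_q\le f$ on $[q,1]$. Choose $\rho_q\in(0,1/2)$ such that $|g_q(p)-f(p)|\le\eta$ for $|p-q|\le3\rho_q$. Finitely many of the intervals $|p-q|<\rho_q$ cover $[0,1]$. Denote their data by $q_j,\rho_j,g_j$, and put
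\[
h_j=\lceil r(1+q_j-2\rho_j)/2\rceil\in\mathcal N_r .
\]
By Chebyshev's inequality, $\phi_j(p)\ge1-1/(r\rho_j^2)$ for $p\ge q_j-\rho_j$, and $\phi_j(p)\le1/(r\rho_j^2)$ for $p\le q_j-3\rho_j$. Moreover, $g_j(p)\le f(p)+\eta$ for $p\ge q_j-3\rho_j$. Hence, for large $r$,
\[
\max_jg_j\phi_j\le f+\eta,\qquad \max_jg_j\phi_j^2\ge f-2\eta
\]
on $[0,1]$. Lemma~\ref{lem:walk} gives a system with $|\Gamma_0-f|\le3\eta$. $\square$

\begin{theorem}\label{th:opt}
A continuous function $f:[0,1]\to[1,\infty)$ is a uniform limit of optimal amplifications $\Gamma^*$, taken over all systems of any dimension and horizon, if and only if it satisfies (P1).
\end{theorem}

\textbf{Proof.} Necessity follows from Theorem~\ref{th:laws}. Assume (P1) and let $\eta>0$. For each $q\in[0,1]$ we choose $b_q\ge0$ such that $H_q=\max\{f(q),b_qv\}$ satisfies
\[
H_q(q)=f(q),\qquad H_q\ge f-\eta\ \text{ on }[0,q].
\]
By (P1), we may take $b_q=0$ for $q<1/2$, and $b_q=f(q)/v(q)$ for $1/2\le q<1$. For $q=1$, (P1) and continuity give $f(0)\le f(1)$. Thus $f\le f(1)+\eta$ near $0$ and near $1$. Elsewhere $v$ is bounded away from zero, so any large $b_1$ works.

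Choose $\rho_q>0$ such that $|H_q(p)-f(p)|\le\eta$ for $|p-q|\le2\rho_q$. Cover $[0,1]$ by finitely many intervals $|p-q_j|<\rho_j$, where $\rho_j=\rho_{q_j}$, and set
\[
g_j(p)=\max\Big\{H_{q_j}(p),\ \Big(\frac p{q_j+\rho_j}\Big)^r\Big\}.
\]
On the $j$th interval the power is at most $1$, so $g_j\le f+\eta$ there. For $p\le q_j+2\rho_j$ we have $g_j(p)\ge f(p)-\eta$. For larger $p$, the power exceeds $\max f$ once $r$ is large. Hence $|\min_jg_j-f|\le\eta$, and Lemma~\ref{lem:select} gives a system with $|\Gamma^*-f|\le2\eta$. $\square$

\begin{remark}
Property (P1) is preserved by maxima and minima, and its inequality holds for constants and for $v$. So $\max\{1,bv\}$ satisfies (P1). Taking $b$ large shows that the constant in (P1) is sharp, and that $\Gamma^*(1/2)/\Gamma^*(1)$ is unbounded, even though the gain is redesigned for each probability.

The function $f=\max\{1,\min\{2,16v\}\}$ also satisfies (P1), but it violates (P2) at $p=1/4$. Indeed, $f(1/4)=f(1/2)=2$ forces $b=0$ and $a=2$, whereas $f(1)=1$. Thus redesign produces shapes that no fixed controller can approximate.
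\end{remark}

\begin{remark}
The use of binomial tails as approximate step functions goes back to Bernstein's proof of the Weierstrass theorem. The encoding of discrete choices in a static gain is familiar from hardness proofs such as \cite{BT}. The additional difficulty in Lemma~\ref{lem:walk} is that one time-invariant fault channel must produce both the step and the factor $v(p)$. In Lemma~\ref{lem:select}, it is that the gain ranges over all matrices, with no imposed structure or bound.
\end{remark}

\section{Verification Example}

We illustrate the results with a system that can be solved by hand. Let $T=2$ and
\[
x_{k+1}(1)=0,\qquad x_{k+1}(2)=u_k,\qquad x_{k+1}(3)=x_k(2)-\tfrac12\E x_k(2),
\]
with the fault term $\alpha_kF_kx_k(1)$. One may regard $x(1)$ as an initial order and $x(2)$ as the error made in executing it. Then $x(3)$ is the error that remains after half of the average error has been compensated. Take $R_0=R_1=I$, $R_2=\operatorname{diag}(1,1,16)$ and $\epsilon_2/\epsilon_1=5$.

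For $K=0$ we have $\E\|x_1\|^2\le\|\xi\|^2$ and $x_2=(0,\,0,\,(\alpha_0-p/2)F_0\xi(1))'$. Any other gain adds the constant $(K_1+K_2)\xi/2$ to $x_2(3)$, which cannot help against both signs of $F_0$. Therefore
\[
\Gamma^*(p)=\Gamma_0(p)=\max\{1,\ 16p-12p^2\},\qquad \mathcal S^*=[0,\tfrac12]\cup[\tfrac56,1].
\]
A permanent fault gives the amplification $4$ and is tolerated. At $p=2/3$ the optimal amplification is $16/3$, and no gain is finite-time stabilizing. The test of Theorem~\ref{th:rule} gives $\Gamma_0(4/5;5/4)=8$, which is a valid bound for all probabilities.

\section{Conclusion}

For LDMFS systems with independent faults, the amplification need not increase with the fault probability, but it obeys a sharp comparison law that is independent of dimension and horizon. We have characterized the tolerated sets and, up to uniform approximation, the continuous amplifications of fixed and of optimal controllers. The law also gives a single design condition covering all fault probabilities. Our realizations use growing dimensions, and it remains open which amplifications occur in a given dimension.

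\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:walk}:}

\emph{Step 1: the system.} Let $d\ge1$ be an integer, and put $H=rd$, $L=(r+1)H$, $T_0=3(r+1)L$ and $T=T_0+J$. For $z\in[-1,1]$, let $\nu_z$ be the law of
\begin{equation}\label{jump}
3(L+H\chi+U).
\end{equation}
Here $\chi\in\{0,1\}$ equals $1$ with probability $(1+z)/2$, and $U$ is independent of $\chi$ and uniform on $\mathcal N_{d-1}$. The law is affine in $z$, say $\nu_z=\nu_0+z\nu^\circ$. It is supported on multiples of $3$ in $[3L,6L)$, and its point masses are at most $1/d$.

For $\delta>0$, define scalar signals, zero at negative times, by $y_0=1$, $u_t=\alpha_tF_ty_t$ and
\begin{equation}\label{walk}
y_t=\sum_i\big(\nu_0(i)y_{t-i}+\nu^\circ(i)u_{t-i}\big)+\delta(u_{t-2}-\E u_{t-2})w_{t-1},\qquad t\ge1 .
\end{equation}
With the state $x_t=(y_t,\dots,y_{t-T},u_{t-1},\dots,u_{t-T})'$, this has the form (\ref{sys}), (\ref{ctrl}) with $x_0=e_1$, $K=0$, $M=1$, $C_2=-C_1$, and with $A_2$, $D$ and $N_2$ zero. Let
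\[
W_j=\{3i:\ rL+Hh_j\le i<(r+1)L\}.
\]
Define $Q_{T_0+j}\ge0$ so that, at time $k=T_0+j$,
\begin{equation}\label{cost}
x_k'Q_kx_k=a_j\Big(\sum_{l\in W_j}y_l\Big)^2+b_j\delta^{-2}\Big(\sum_{l\in W_j}y_{l+2}\Big)^2 ,
\end{equation}
and let all other $Q_k$ vanish.

\emph{Step 2: the limit $\delta\to0$.} Given $\alpha$ and $F$, consider the increasing Markov chain on the nonnegative integers whose jump from the site $t$ has law $\nu_{\alpha_tF_t}$. It is stopped on reaching $[T_0,\infty)$. Let $\Pi(t,l)$ be the probability that this chain, started at $t$, visits $l$. Expand $y_l=y_l^{(0)}+\delta y_l^{(1)}+\cdots$ as a polynomial in $\delta$. The sum in (\ref{walk}) equals $\sum_i\nu_{\alpha_{t-i}F_{t-i}}(i)y_{t-i}$. Hence, for $l<T_0$,
\[
y_l^{(0)}=\Pi(0,l),\qquad y_l^{(1)}=\sum_{t\ge0}\hat u_tw_{t+1}\Pi(t+2,l),
\]
where $\hat u_t=\alpha_tF_t\Pi(0,t)-\E[\alpha_tF_t\Pi(0,t)]$. Set
\[
Z_j=\sum_{l\in W_j}\Pi(0,l),\qquad Z_{j,t}=\sum_{l\in W_j}\Pi(t+2,l+2).
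\]
The diameter of $W_j$ is smaller than every jump, so the chain visits any translate of $W_j$ at most once. Thus $Z_j,Z_{j,t}\in[0,1]$.

For $l\in W_j$ we have $y^{(0)}_{l+2}=0$, because $l+2$ is not a multiple of $3$. The expectation of (\ref{cost}) is therefore a polynomial in $(\delta,p,F)$. As $\delta\to0$, it converges uniformly in $(p,F)$ to its value at $\delta=0$. The $w_t$ are orthonormal and independent of $\alpha$, and $\hat u_0=(\alpha_0-p)F_0$ is independent of $Z_{j,0}$. So this value is
\begin{equation}\label{limit}
a_j\E Z_j^2+b_jv(p)F_0^2\,\E Z_{j,0}^2+b_j\sum_{1\le t<T_0}\E(\hat u_t^2Z_{j,t}^2).
\end{equation}

\emph{Step 3: the last sum.} After $i\le r$ jumps, the chain started at $0$ is at $3(iL+H\sum\chi+\sum U)$, where $\sum U<H$. This point lies in $[3iL,3(i+1)L)$. After $r+1$ jumps the chain is in $[T_0,\infty)$. Each site $1\le t<T_0$ can thus be reached with at most one number of jumps. It follows that $\Pi(0,t)\le1/d$ and $\sum_{1\le t<T_0}\Pi(0,t)=r$. Since $\E\hat u_t^2\le\E[\Pi(0,t)^2]$, the last term of (\ref{limit}) lies in $[0,b_jr/d]$.

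\emph{Step 4: the main terms.} By the same description of its position, the chain started at $0$ visits $W_j$ exactly when $\chi=1$ in at least $h_j$ of its first $r$ jumps. It never returns to a site, the $\alpha_t$ are independent, and $\nu_z$ is affine in $z$. Averaging over $\alpha$ therefore gives the chain with jump laws $\nu_{pF_t}$.

In the averaged chain, each $\chi$ equals $1$ with conditional probability at most $(1+p)/2$, with equality if $F_t\equiv1$. Generating the $\chi$'s from independent uniform variables shows that $\E Z_j\le\phi_j(p)$, with equality if $F_t\equiv1$. The same argument for the chain started at $2$ gives the same statement for $Z_{j,0}$.

A variable $Z\in[0,1]$ satisfies $(\E Z)^2\le\E Z^2\le\E Z$. Hence the maximum of (\ref{limit}) over $F$ lies between $g_j\phi_j^2$ and $g_j\phi_j+b_jr/d$. Choose first $d$ large, then $\delta$ small, and finally $\varepsilon$ small in Lemma~\ref{lem:reg}. $\square$

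\medskip
\textbf{Proof of Lemma~\ref{lem:select}:}

\emph{Step 1: tests of a gain.} Let $d=\max\{J,r+1\}$. On $\mathcal R^{4(d+1)}$, let $A_0$ shift the coordinates down by four places, and let $B_0=[I_4\ 0]'$. For a $4\times4(d+1)$ matrix $G$, consider
\begin{equation}\label{aux}
\zeta_{t+1}=\big(A_0+B_0G+\tfrac12\alpha_tF_te_1e_1'\big)\zeta_t .
\end{equation}
A \emph{test} consists of an initial vector $\zeta_0$ and a linear output $\ell'\zeta_d$. Its \emph{value} is $\max_F\E(\ell'\zeta_d)^2$, a continuous function of $(p,G)$. The vector $\zeta_d$ stores the first four coordinates of each of $\zeta_0,\dots,\zeta_d$, so any linear combination of these is a possible output.

Choose distinct $\kappa_1,\dots,\kappa_J\in(0,1/2]$ and put $\pi_*(\kappa)=\prod_j(\kappa-\kappa_j)$. Let $\pi_a,\pi_b,\pi_c$ be the polynomials of degree less than $J$ whose values at $\kappa_j$ are $\sqrt{a_j},\sqrt{b_j},\sqrt{c_j}$, respectively. For a polynomial $\pi$ of degree at most $d$, let $\pi[\zeta]$ be the output obtained by replacing each power $\kappa^t$ by $\zeta_t(2)$.

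Call the positions $(1,1),(2,2),(3,1),(4,1)$ of $G$ \emph{free}. Let $G^{(j)}$ have the entries $0,\kappa_j,\sqrt{b_j},\sqrt{c_j}$ in these positions, and zeros elsewhere. The \emph{constraint tests} are:
\begin{itemize}
\item[(C1)] for each non-free position $(i,l)$, the vector $\zeta_0=e_l$ with output $\zeta_1(i)$;
\item[(C2)] $\zeta_0=e_1+e_2$, with each of the outputs $\pi_*[\zeta]$, $\zeta_1(3)-\pi_b[\zeta]$ and $\zeta_1(4)-\pi_c[\zeta]$.
\end{itemize}
The \emph{cost tests} are:
\begin{itemize}
\item[(T0)] for each free position $(i,l)$, the vector $\zeta_0=e_l$ with output $\sigma\zeta_1(i)$, where $\sigma>0$ is so small that these values are at most $1$ at every $G^{(j)}$ and every $p$;
\item[(T1)] $\zeta_0=e_2$, with output $\pi_a[\zeta]$;
\item[(T2)] $\zeta_0=e_1$, with output $\zeta_1(3)$; for this test alone, the value is multiplied by $v(p)$;
\item[(T3)] $\zeta_0=e_1$, with output $2^r\zeta_{r+1}(4)$.
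\end{itemize}

The values in (C1) are $G_{il}^2$. Taking $F=0$ shows that those in (T0) are at least $\sigma^2G_{il}^2$. If the values in (C1) vanish, then
\begin{equation}\label{chan}
\begin{aligned}
\zeta_{t+1}(1)&=(G_{11}+\tfrac12\alpha_tF_t)\zeta_t(1), & \zeta_{t+1}(2)&=G_{22}\zeta_t(2),\\
\zeta_{t+1}(3)&=G_{31}\zeta_t(1), & \zeta_{t+1}(4)&=G_{41}\zeta_t(1).
\end{aligned}
\end{equation}
The outputs in (C2) are then $\pi_*(G_{22})$, $G_{31}-\pi_b(G_{22})$ and $G_{41}-\pi_c(G_{22})$. So all constraint values vanish exactly when $G$ agrees with some $G^{(j)}$ outside the position $(1,1)$. In that case the values of (T1), (T2) and (T3) are
\begin{equation}\label{values}
a_j,\qquad b_jv(p),\qquad c_j\big(4G_{11}^2+4p|G_{11}|+p\big)^r .
\end{equation}

\emph{Step 2: enforcing the constraints.} Multiply the constraint outputs by $\Lambda\ge1$, and let $\Phi_\Lambda(p,G)$ be the largest of all test values. By (\ref{values}) and $a_j\ge1$, we have $\Phi_\Lambda(p,G^{(j)})=g_j(p)$. We claim that, for some $\Lambda$,
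\begin{equation}\label{lower}
\Phi_\Lambda(p,G)\ge g(p)-\eta\qquad\text{for all $p$ and $G$.}
\end{equation}
Otherwise there are violating pairs $(p_\Lambda,G_\Lambda)$ for $\Lambda=1,2,\dots$. They are bounded, by (C1) and (T0). At a limit point $(p,G)$, all unscaled constraint values vanish and all cost values are at most $g(p)-\eta$. But by (\ref{values}), some cost value is at least $g_j(p)\ge g(p)$, a contradiction. Fix $\Lambda$ satisfying (\ref{lower}).

\emph{Step 3: one system that runs all tests.} Number the tests $1,\dots,i_0$, with scaled output vectors $\ell_1,\dots,\ell_{i_0}$. Take an integer $L>d$ and put $T=i_0L+d$. The state is $x=(o,z)$, with $o\in\mathcal R^T$ and $z\in\mathcal R^{4(d+1)}$. The part $o$ is a clock: it is shifted down by one place at each step, and receives no input and no noise. For $x_0=e_1$ we have $o_k=e_{k+1}$ for $k<T$. Any deterministic sequence indexed by $\mathcal N_{T-1}$ is thus a fixed linear function of $o_k$.

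Define two such sequences $h_k$ and $\iota_k$ as follows. If test $i$ is (T2), put $\iota_{iL-1}=1$. For every other test $i$, let $h_{iL-1}$ be its initial vector. All remaining terms are zero. With $\hat z_k=z_k-\E z_k$, let
\begin{align*}
z_{k+1}&=A_0z_k+B_0u_k+h_kw_k,\\
u_k&=K_1x_k+K_2\E x_k+\alpha_ke_1F_k\big(\tfrac12\hat z_k(1)+\iota_k\big).
\end{align*}
This has the time-invariant form (\ref{sys}), (\ref{ctrl}), with $M=e_1\in\mathcal R^4$. Define $x'Q_{iL+d}x=(\ell_i'z)^2$, and let all other $Q_k$ vanish.

Let $K$ be any gain, and let $G$ consist of the columns of $K_1$ that act on $z$. Since the clock is deterministic, $\hat z_0=0$ and
\[
\hat z_{k+1}=\big(A_0+B_0G+\tfrac12\alpha_kF_ke_1e_1'\big)\hat z_k+h_kw_k+(\alpha_k-p)F_k\iota_ke_1 .
\]
Thus $\hat z_{iL+d}$ is the sum of the responses of (\ref{aux}) to the first $i$ injections. These responses are mutually orthogonal. Indeed, the earlier of any two contains a centered factor $w_k$ or $\alpha_k-p$ that is independent of every other factor in both.

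The $i$th response contributes to $\E(\ell_i'\hat z_{iL+d})^2$ an amount whose maximum over $F$ is the value of test $i$. For (T2), the factor $v(p)$ comes from $\E(\alpha_k-p)^2$. Since $\E(\ell_i'z_k)^2\ge\E(\ell_i'\hat z_k)^2$, (\ref{lower}) gives
\begin{equation}\label{Vlower}
V_K(p)\ge\Phi_\Lambda(p,G)\ge g(p)-\eta\qquad\text{for all $K$ and $p$.}
\end{equation}

\emph{Step 4: the upper bound.} Let $K^{(j)}$ be given by $K_1=[0\ \ G^{(j)}]$ and $K_2=-K_1$. Then
\[
\E z_{k+1}=A_0\E z_k+pF_k\iota_ke_1 .
\]
If test $i$ is (T2), this mean vanishes outside the times $iL,\dots,iL+d$, and it is supported on the coordinates $1,5,9,\dots$. The only output read at these times is that of (T2), which uses none of these coordinates. So the mean contributes to no output.

For $G=G^{(j)}$, (\ref{chan}) shows that $\zeta_t(1)$ and $\zeta_t(2)$ are at least halved in modulus at every step. After $d+1$ steps, all other coordinates are fixed multiples of these two, delayed by at most $d+1$ steps. Hence $\|\zeta_t\|\le c\,2^{-t}\|\zeta_0\|$ on every sample path, with $c$ independent of $L$, $p$ and $F$. The earlier injections therefore add only $O(4^{-L})$ to each output's second moment, uniformly in $(p,F)$. For large $L$, we obtain $V_{K^{(j)}}\le g_j+\eta/2$ for all $j$.

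Finally, choose $\varepsilon$ in Lemma~\ref{lem:reg} so small that $\Gamma_{K^{(j)}}\le g_j+\eta$ for these $J$ gains. Then $\Gamma^*\le g+\eta$. The same lemma and (\ref{Vlower}) give $\Gamma^*\ge g-\eta$. $\square$

\begin{thebibliography}{99}

\bibitem{Elliott} R. Elliott, X. Li, and Y.-H. Ni, ``Discrete time mean-field stochastic linear-quadratic optimal control problems,'' \emph{Automatica}, vol. 49, pp. 3222--3233, 2013.

\bibitem{Yong} J. Yong, ``Linear-quadratic optimal control problems for mean-field stochastic differential equations,'' \emph{SIAM J. Control Optim.}, vol. 51, pp. 2809--2838, 2013.

\bibitem{Amato} F. Amato and M. Ariola, ``Finite-time control of discrete-time linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 50, pp. 724--729, 2005.

\bibitem{ZDZ} T. Zhang, F. Deng, and W. Zhang, ``Finite-time stability and stabilization of linear discrete time-varying stochastic systems,'' arXiv:1806.08470, 2018.

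\bibitem{Keel} L. H. Keel and S. P. Bhattacharyya, ``Robust, fragile, or optimal?'' \emph{IEEE Trans. Autom. Control}, vol. 42, pp. 1098--1105, 1997.

\bibitem{Li} Z. Li, Z. Wang, D. Ding, and H. Shu, ``Non-fragile $H_\infty$ control with randomly occurring gain variations, distributed delays and channel fadings,'' \emph{IET Control Theory Appl.}, vol. 9, pp. 222--231, 2015.

\bibitem{ZDS} T. Zhang, F. Deng, and P. Shi, ``Non-fragile finite-time stabilization for discrete mean-field stochastic systems,'' arXiv:2208.01414, 2022.

\bibitem{Sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, pp. 1453--1464, 2004.

\bibitem{Schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, pp. 163--187, 2007.

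\bibitem{Delay} ``Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback,'' arXiv:2402.04074, 2024.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Berlin: Springer, 1998, ch. 2.

\bibitem{BT} V. Blondel and J. N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol. 35, pp. 2118--2127, 1997.

\end{thebibliography}

\end{document}
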